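# How Accurate Can Private Rejection ABC Be? Exact Limits at Every Acceptance Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

ABCDP makes rejection ABC differentially private by passing its accept/reject decisions through the sparse vector technique (SVT). Some decisions are flipped as a result. We determine how far from the similarity threshold such flips must reach, over all $(\varepsilon,\delta)$-private algorithms. Suppose a run examines at most $T$ proposals and stops after $c$ acceptances. As $c\to\infty$, uniformly in $T$, the optimal margin is $(1+o(1))\,C(c/T)\,\Delta\sqrt T/\mu$. Here $\Delta$ is the sensitivity of the distance and $\mu$ is the Gaussian privacy parameter. For adaptively chosen proposals, $C$ is given by Gauss's arithmetic-geometric mean, and this settles the optimal accuracy of SVT itself, including the constant. For independent draws from a prior, the setting of ABCDP, $C$ is a min-max of elliptic integrals and is strictly smaller whenever $c<T/2$. We prove both lower bounds and give algorithms that attain them.

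## 1 Introduction

Approximate Bayesian computation (ABC) is used when a model can be simulated but its likelihood cannot be evaluated. Rejection ABC draws a parameter from the prior and simulates a pseudo-dataset. It keeps the parameter if the pseudo-dataset lies within distance $\epsilon_{abc}$ of the observations.

These decisions can reveal sensitive observations. Park, Vinaroz and Jitkrittum [1] protect them with SVT, in an algorithm called ABCDP. They compute the probability that a private decision differs from the non-private one, and derive their posterior error bounds from it. They work with pure differential privacy (DP), and point out that approximate DP would allow less noise. They do not prove a lower bound.

We measure accuracy by the *flip margin*, the largest distance from $\epsilon_{abc}$ at which a decision is flipped during a run. Suppressing privacy parameters, ABCDP has margin of order $\Delta c\log T$, or $\Delta\sqrt c\log T$ under strong composition. Bounded noise [7] gives order $\Delta\sqrt T$. ABC is usually run at a fixed acceptance rate $p=c/T$, so we ask for the best possible margin as an exact function of $p$. Our contributions are as follows.

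1. We find the optimal margin for independent proposals. The lower bound allows the algorithm to read the raw data and all proposals in advance. The optimal algorithm privately chooses between two acceptance curves.
2. We find the optimal margin for adaptive proposals, which is the general sparse vector problem. It has order $\Delta\sqrt c\log(2T/c)/\mu$, and we identify the constant at every acceptance rate.
3. We show that adaptivity has a strictly positive cost at every fixed rate below one half.

## 2 Background

### 2.1 Rejection ABC and ABCDP

Let $Y^*$ be the observed dataset, $Y_t$ the $t$-th pseudo-dataset and $\rho$ a distance. Rejection ABC accepts proposal $t$ if $\rho(Y^*,Y_t)\le\epsilon_{abc}$. ABCDP adds $\mathrm{Lap}(b)$ noise to the threshold and $\mathrm{Lap}(2b)$ noise to each distance. If replacing one record changes $\rho$ by at most $\Delta$, it is $\varepsilon$-DP with $b=(c+1)\Delta/\varepsilon$ [1, Thm. 4.1].

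### 2.2 Differential Privacy

An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,\tilde P$ on datasets differing in one record satisfy $P(E)\le e^\varepsilon\tilde P(E)+\delta$ for all events $E$. For the pair $N(0,1),N(\mu,1)$, the least valid $\delta$ is [9]

$$\delta_\mu=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu).$$

This increases continuously from 0 to 1 with $\mu$.

We use the following martingale central limit theorem [16, Cor. 3.1]. Suppose the increments of a sequence of mean-zero martingales are bounded by constants tending to zero, and their conditional variances sum to $\mu^2+o(1)$. Then the terminal values converge in law to $N(0,\mu^2)$.

### 2.3 The Arithmetic-Geometric Mean

For $a_0,a_1>0$, Gauss's formula [17] states that

$$W(a_0,a_1):=\int_0^{\pi/2}\frac{d\phi}{\sqrt{a_0\cos^2\phi+a_1\sin^2\phi}}=\frac{\pi}{2\,\mathrm{AGM}(\sqrt{a_0},\sqrt{a_1})}.$$

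The function $W$ is strictly decreasing in each argument and homogeneous of degree $-1/2$. Also, $W(k^2,1)\sim\log(1/k)$ as $k\to0$.

## 3 Problem formulation

An *instance* specifies a record space, a dataset size, a distance $\rho$ of sensitivity at most $\Delta$, a threshold, a prior and a simulator. A *modeler* supplies proposals. The *data owner* releases decisions $s_1,s_2,\ldots\in\{0,1\}$ in order, where 1 means acceptance. The run stops at the $c$-th acceptance or the $T$-th proposal, whichever comes first. There are two settings.

1. *Independent proposals*, as in [1]. The modeler draws $T$ i.i.d. proposals from the prior and simulator and publishes the list. Privacy must hold for every list.
2. *Adaptive proposals.* The modeler may choose each pseudo-dataset after seeing the earlier decisions. Privacy and accuracy must hold for every modeler.

Define the *slack* of a proposal and the *error* of a run by

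$$x_t=\frac{\epsilon_{abc}-\rho(Y^*,Y_t)}{\Delta},\qquad e=\max_t\,(1-2s_t)x_t.$$

An algorithm has *margin* $\alpha$ if $\mathbb P(\Delta e>\alpha)\le\beta$ for every $Y^*$. The probability is over the proposals and the algorithm. When $\Delta e\le\alpha$, the accepted set among the examined proposals lies between those of rejection ABC with thresholds $\epsilon_{abc}-\alpha$ and $\epsilon_{abc}+\alpha$.

Let $\alpha_{\rm iid}(T,c)$ and $\alpha_{\rm ad}(T,c)$ be the infima of the margins that $(\varepsilon,\delta)$-DP algorithms can achieve on every instance. The algorithm may be tailored to the instance. Clearly $\alpha_{\rm iid}\le\alpha_{\rm ad}$.

Throughout, we fix $\varepsilon>0$, $\beta\in(0,1)$ and $\delta\in(0,1-\beta)$, and define $\mu$ by

$$(1-\beta)\,\delta_\mu=\delta.$$

## 4 The Optimal Flip Margin

For $p\in(0,1]$, define

$$C_{\rm ad}(p)=\frac\pi2\,\min_{0<k\le1}\frac{\sqrt{p+(1-p)k^2}}{\mathrm{AGM}(1,k)}.$$

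For $\lambda>0$, put $g(\phi)=\lambda+p^{-1}\sin^2\phi$ and define

$$F(\lambda)=\max_{0\le\kappa\le(\lambda+1/p)^{-1/2}}\int_0^{\pi/2}\Big(\kappa\sqrt\lambda+\sqrt{1/g(\phi)-\kappa^2}\Big)d\phi,\qquad C_{\rm iid}(p)=\inf_{\lambda>0}F(\lambda).$$

**Theorem 4.1 (Optimal margin).** *As $c\to\infty$, uniformly over $T\ge c$,*

$$\alpha_{\rm iid}(T,c)=(1+o(1))\,C_{\rm iid}\Big(\frac cT\Big)\frac{\Delta\sqrt T}{\mu},\qquad \alpha_{\rm ad}(T,c)=(1+o(1))\,C_{\rm ad}\Big(\frac cT\Big)\frac{\Delta\sqrt T}{\mu}.$$

**Proposition 4.2 (The two constants).**

1. *We have $0<C_{\rm iid}\le C_{\rm ad}\le\pi/2$. Both are nondecreasing, and $C_{\rm iid}$ is continuous.*
2. *If $p\ge1/2$, then $C_{\rm ad}(p)=\pi/2$. If $p<1/2$, then $C_{\rm iid}(p)<C_{\rm ad}(p)<\pi/2$.*
3. *As $p\to0$, both are asymptotic to $\frac12\sqrt p\log(1/p)$.*

All proofs are in the Supplementary. The rest of this section states the ingredients. By rescaling we take $\Delta=1$.

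### 4.1 Acceptance curves and their privacy

Call a $C^2$ bijection $\phi:[-w,w]\to[0,\pi/2]$ a *$\gamma$-regular curve* if $0<\phi'\le\gamma$ and $|\phi''|\le\gamma\phi'$. Integrating $\phi'$ over an interval of length $K$ gives

$$\phi(u)\ge Ke^{-\gamma K}\phi'(u)\ \text{ if } u\ge K-w,\qquad \tfrac\pi2-\phi(u)\ge Ke^{-\gamma K}\phi'(u)\ \text{ if } u\le w-K.\tag{1}$$

An acceptance probability $\sin^2\phi$ has Fisher information $4\phi'^2$. Near the ends of the curve the privacy loss would be far from Gaussian, so we slow the curve down there.

**Algorithm 1 (Acceptance by a curve).**
*Input:* a $\gamma$-regular curve $\phi$ on $[-w,w]$, with $\gamma$ small.

1. Set $K=\gamma^{-1/3}$. Let $\omega:\mathbb R\to[-w,w]$ be the continuous odd function with slope 1 while $|\omega|\le w-K$, slope $1/K$ while $w-K<|\omega|<w$, and slope 0 afterwards.
2. Until the run stops, accept proposal $t$ with probability $q_t=\sin^2\phi(\omega(x_t))$, using fresh randomness.

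Since $w\ge\pi/(4\gamma)$, the error is always at most $w+K^2=(1+o(1))w$ as $\gamma\to0$.

**Lemma 4.3 (Privacy).** *Fix $\mu_0>0$. For any deterministic modeler, let $P,\tilde P$ be the output laws of Algorithm 1 on neighbouring datasets. Let $J=\sum_t4\phi'(\omega(x_t))^2$, computed along the run on the first dataset. Then, uniformly as $\gamma\to0$,*

$$P(E)\le e^\varepsilon\tilde P(E)+\delta_{\mu_0}+P(J>\mu_0^2)+o(1).$$

### 4.2 A lower bound for all algorithms

Let $\mathcal V$ be a finite set of proposals. A transcript $o$ consists of a subset $\mathcal V(o)$ and decisions $s_v$ on it. Its error on a slack vector $y$ is $e(y,o)=\max_{v\in\mathcal V(o)}(1-2s_v)y_v$.

Let $w$ be a positive integer. Let $\nu_v$ be positive $C^1$ functions on $[-w,w]$ with $|\nu_v'|\le\gamma\nu_v$. Independently draw $x_v\in\{-w+\frac12,\ldots,w-\frac12\}$ with probability proportional to $\nu_v$, and uniform signs $\sigma_v$. The hard input is $y=x+\sigma/2$.

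A *certificate* attaches to each $o$ and each $v\in\mathcal V(o)$ a $\gamma$-regular curve $\phi$ on $[-w,w]$ and numbers $D$ and $a_v\le\gamma^2$. We require

$$8(\nu_v\phi')'=-D\,\nu_v\sin2\phi.\tag{2}$$

We also require the function $b_v=4\phi'^2+D(s_v-\sin^2\phi)$ to satisfy $|b_v|\le a_v$ and $|b_v'|\le\gamma a_v$.

**Lemma 4.4 (Lower bound).** *Consider a sequence of certificates with $\gamma\to0$ and $\max_o\sum_{v\in\mathcal V(o)}a_v=O(1)$. Consider randomized maps $y\mapsto o$ that are $(\varepsilon,\delta+o(1))$-DP for the neighbouring relation $\|y-\tilde y\|_\infty\le1$. Suppose that, for some fixed $\mu_0>0$,*

$$\mathbb P(e(y,o)>\alpha)\le\beta+o(1),\qquad w-\alpha\to\infty,\qquad \mathbb P\Big(\sum_{v\in\mathcal V(o)}b_v(y_v)\ge\mu_0^2\Big)\to1.$$

*Then $\mu_0\le\mu$.*

The next lemma shows that access to the raw records does not help.

**Lemma 4.5 (Realization by datasets).** *For positive integers $d,w$ and $\zeta>0$, there is an instance with pseudo-datasets $Y_1,\ldots,Y_d$ and random datasets $Y^*(y)$, $y\in\{-w,\ldots,w\}^d$, with the following properties.*

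1. *On $Y^*(y)$, the slack of $Y_j$ is $y_j$.*
2. *If $\|y-\tilde y\|_\infty\le1$, then $Y^*(y)$ and $Y^*(\tilde y)$ can be coupled to differ in at most one record with probability at least $1-\zeta$.*

### 4.3 Adaptive proposals

Give a rejection a price $a_0$ and an acceptance a price $a_1\ge a_0>0$. The associated *price curve* solves

$$4\phi'^2=a_0\cos^2\phi+a_1\sin^2\phi,\qquad \phi(-w)=0,\qquad w=W(a_0,a_1).\tag{3}$$

At every slack, its Fisher information equals the expected price of the decision.

The same curve gives a certificate. Put $D=a_1-a_0$ and $\nu=(a_0+D\sin^2\phi)^{-1}$. Differentiating $\nu\phi'=\frac12\sqrt\nu$ gives (2), and $b_v$ is the constant $a_{s_v}$. Moreover $|\nu'/\nu|=2|\phi''|/\phi'\le\sqrt D$. So all regularity conditions hold with $\gamma=\sqrt{a_1}$ and $a_v=a_{s_v}$.

An adaptive modeler can change the prices during the run so that every run costs the same.

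**Lemma 4.6 (Equalizing prices).** *To each history $v$ at which the run continues, one can assign prices $0<a_0(v)\le a_1(v)=O(\log^22T)$ with $W(a_0(v),a_1(v))=1$, such that all complete runs have the same total price $U$, and*

$$U\ge\Big(1-\frac1{2\sqrt c}\Big)\,T\,C_{\rm ad}(c/T)^2.$$

### 4.4 Independent proposals

With independent proposals, the data owner can choose between two plans. One pays for all $T$ proposals, and the other pays only per acceptance. We construct one curve for each plan.

**Lemma 4.7 (A pair of curves).** *Fix $p$ and $\lambda$, and write $F=F(\lambda)$. There are smooth bijections $\phi_1,\phi_2:[-F,F]\to[0,\pi/2]$ with positive derivatives such that $j_i=4\phi_i'^2$ satisfy*

$$\lambda(j_1-1)+(j_2-p^{-1}\sin^2\phi_2)=0.\tag{4}$$

*For the probability density $\nu\propto1/g(\phi_2)$, equation (2) holds for $\phi_1$ with $D=0$ and for $\phi_2$ with $D=1/p$. Finally, for every $\eta>0$, one can choose $\lambda$ so that*

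$$\mathbb E_\nu\, j_1\ge1-\eta,\qquad \mathbb E_\nu(j_2-p^{-1}\sin^2\phi_2)\ge0.\tag{5}$$

By (4), at least one plan is affordable under any law of the slacks. By (5), there is a law under which neither plan has budget to spare.

## 5 Related Work

SVT is due to Dwork et al. [2]. Its standard approximate-DP analysis gives margin $O(\Delta\sqrt{c\log(1/\delta)}\log(T/\beta)/\varepsilon)$ [3]. Later work improves the budget allocation [4], the composition [5] and the noise law [6]. Dagan and Kur [7] use bounded noise to answer $T$ adaptive numerical queries with error $O(\Delta\sqrt{T\log(1/\delta)}/\varepsilon)$. Ghazi, Kumar and Manurangsi [8] obtain this order for fixed queries, using a permuted SVT whose logarithm depends only on the fraction of positive queries. The closest lower bound is that of Steinke and Ullman [11], of order $\sqrt c\log(T/c)$ for selecting the top $c$ of $T$ items. These results do not give matching constants. We know of no earlier determination of either function in Theorem 4.1.

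Our proofs use several known ideas. Gaussian limits of privacy loss are developed in [10]. Alghamdi et al. [12] design additive noise for many compositions by minimizing Fisher information. The test in Lemma 4.4 is a fingerprinting or score attack [11, 13]; we choose its scores and normalization so that it loses no constant. Our private choice of a curve follows propose-test-release [14]. Averaging over datasets, as in Lemma 4.5, follows Bhaskara et al. [15].

## 6 Examples

**Answering every proposal.** For $c=T$, the optimal adaptive margin is asymptotic to $\pi\Delta\sqrt T/(2\mu)$. By Proposition 4.2, stopping after $T/2$ acceptances saves nothing to leading order.

**A one percent acceptance rate.** Numerically, $C_{\rm iid}(0.01)\approx0.45$ and $C_{\rm ad}(0.01)\approx0.49$, compared with $\pi/2\approx1.57$.

**ABCDP.** Suppose every distance exceeds the threshold by $2(1-\eta)b\log T$. Given the initial threshold noise $m$, each proposal up to the first acceptance is accepted with probability at least $\frac12T^{\eta-1}e^{-|m|/(2b)}$. A flip therefore occurs with probability tending to one, and the margin is at least $(2-o(1))b\log T$. Strong composition gives $b$ of order $\Delta\sqrt c$. Even then, ABCDP exceeds the optimum by a factor of order at least $\log T/\log(2T/c)$, which diverges at every fixed acceptance rate.

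## 7 Summary and Discussion

We determined the optimal flip margin of approximately private rejection ABC at every acceptance rate, for both independent and adaptive proposals.

The result is asymptotic in $c$ with $\varepsilon,\delta,\beta$ fixed. The lower bounds also apply to pure DP, but we do not claim they are sharp there. Like the privacy theorem of [1], the result covers all distances of sensitivity $\Delta$. The hard instances use a maximum-norm distance between summary statistics and very large datasets. A particular distance, such as the maximum mean discrepancy, may permit a smaller margin.

# Supplementary

## A PROOF OF PROPOSITION 4.2

The objective defining $C_{\rm ad}$ equals $\pi/2$ at $k=1$ and diverges as $k\to0$. It is nondecreasing in $p$.

If $p\ge1/2$, then $p+(1-p)k^2\ge(1+k^2)/2\ge\mathrm{AGM}(1,k)^2$, so the minimum is $\pi/2$. If $p<1/2$, the logarithmic derivative of the objective at $k=1$ is $1/2-p>0$. The minimum is then below $\pi/2$ and is attained at some $k<1$.

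By Cauchy–Schwarz,

$$\kappa\sqrt\lambda+\sqrt{1/g-\kappa^2}\le\sqrt{(1+\lambda)/g},$$

with equality for at most one $\phi$. Hence $F(\lambda)<\sqrt{1+\lambda}\,W(\lambda,\lambda+1/p)$. The right side is the objective of $C_{\rm ad}$ at $k^2=\lambda/(\lambda+1/p)$. This proves $C_{\rm iid}\le C_{\rm ad}$, with strict inequality for $p<1/2$.

The maximum defining $F$ decreases when $g$ increases pointwise, and it is homogeneous of degree $-1/2$ in $g$. For $p'\le p$, it follows that $\sqrt{p'/p}\,C_{\rm iid}(p)\le C_{\rm iid}(p')\le C_{\rm iid}(p)$. This gives monotonicity and continuity.

Taking the largest allowed $\kappa$ gives

$$F(\lambda)\ge(\lambda+1/p)^{-1/2}\Big(\frac\pi2\sqrt\lambda+\operatorname{arsinh}\frac1{\sqrt{p\lambda}}\Big).$$

For fixed $p$ this is bounded away from zero. As $p\to0$, use the first term when $\lambda\ge\log^2(1/p)$ and the second term otherwise. This gives $C_{\rm iid}(p)\ge(\frac12-o(1))\sqrt p\log(1/p)$. Taking $k^2=p/\log(1/p)$ gives the matching upper bound on $C_{\rm ad}$. ∎

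In particular, $T\,C_{\rm ad}(c/T)^2\asymp c\log^2(2T/c)$ for all $1\le c\le T$.

## B PROOF OF LEMMA 4.3

Given the earlier decisions, the two slacks satisfy $|x_t-\tilde x_t|\le1$. Write $\varphi_t=\phi(\omega(x_t))$, define $\tilde\varphi_t$ likewise, and put $j_t=4\phi'(\omega(x_t))^2$. Regularity gives

$$|\varphi_t-\tilde\varphi_t|\le\tfrac12e^\gamma\sqrt{j_t}\;|\omega(x_t)-\omega(\tilde x_t)|.\tag{6}$$

Stop both processes just before $\sum j_t$ would exceed $\mu_0^2$. For the fixed pair of datasets, this rule depends only on the decisions. It accounts for the term $P(J>\mu_0^2)$. We may therefore assume $\sum j_t\le\mu_0^2$ on every path.

**Steps near the ends.** Call $t$ an edge step if $|\omega(x_t)|>w-K+1$. At such a step, $|\omega(x_t)-\omega(\tilde x_t)|\le1/K$. Let $Q$ be obtained from $\tilde P$ by using $q_t$ in place of $\tilde q_t$ at edge steps.

The Hellinger affinity of the two Bernoulli laws at a step is $\cos(\varphi_t-\tilde\varphi_t)$. By backward induction, the affinity of $Q$ and $\tilde P$ is at least the minimum, over paths, of the product of these cosines over edge steps. By (6), this is $1-O(K^{-2})$. So $Q$ and $\tilde P$ are $O(1/K)$ apart in total variation.

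**The other steps.** Under $P$, write $Q/P=\Lambda=\prod_t(1+\xi_t)$, where $1+\xi_t$ is the likelihood ratio of step $t$. The $\xi_t$ are martingale differences and vanish at edge steps. At any other step, (1) and (6) give $|\varphi_t-\tilde\varphi_t|=O(1/K)\sin2\varphi_t$. Consequently

$$|q_t-\tilde q_t|=|\sin(\varphi_t-\tilde\varphi_t)|\sin(\varphi_t+\tilde\varphi_t)\le(1+O(1/K))\,|\varphi_t-\tilde\varphi_t|\sin2\varphi_t.$$

Since $q_t(1-q_t)=\frac14\sin^22\varphi_t$, we obtain $|\xi_t|=O(1/K)$ and

$$\operatorname{Var}(\xi_t\mid\text{past})=\frac{(q_t-\tilde q_t)^2}{q_t(1-q_t)}\le(1+O(1/K))\,j_t.$$

**The limit.** We have $P(E)-e^\varepsilon Q(E)\le\mathbb E_P(1-e^\varepsilon\Lambda)_+$. Append further symmetric increments $\xi_t$ of size at most $1/K$, until the conditional variances sum to a deterministic value $(1+O(1/K))\mu_0^2$. By Jensen's inequality, this can only increase the expectation.

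Now $\sum\xi_t$ converges in law to $N(0,\mu_0^2)$. The difference between $\sum\xi_t^2$ and the sum of the conditional variances has second moment $O(K^{-2})$. Therefore

$$\log\Lambda=\sum\xi_t-\big(\tfrac12+O(1/K)\big)\sum\xi_t^2$$

converges in law to $N(-\mu_0^2/2,\mu_0^2)$, and the expectation tends to $\delta_{\mu_0}$. The argument applies to any sequence of curves, modelers and datasets with $\gamma\to0$, so the bound is uniform. ∎

## C PROOF OF LEMMA 4.4

Increase $\gamma$, if necessary, so that $\gamma\ge2/(w-\alpha)$. Let $L=\lfloor(w-\alpha)/3\rfloor$. By the pigeonhole principle, some $r\in\{\alpha,\ldots,\alpha+L-1\}$ satisfies

$$\mathbb P(r<e(y,o)\le r+1)\le1/L.\tag{7}$$

**The scores.** For $v\in\mathcal V(o)$, define

$$f_v=2\phi'\cot\phi\ \text{ if }s_v=1,\qquad f_v=-2\phi'\tan\phi\ \text{ if }s_v=0.$$

In both cases, differentiating and using (2) gives

$$-2(\nu_vf_v)'=\nu_v\,(b_v+f_v^2).\tag{8}$$

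The score of an acceptance vanishes at $w$ and is singular at $-w$. The reverse holds for a rejection.

**Conditional moments.** Fix $(y,o)$ with $e(y,o)\le r+1$. Since $o$ depends on $(x,\sigma)$ only through $y$, the signs $\sigma_v$ are conditionally independent, each with its law given $y_v$. Fix $v\in\mathcal V(o)$ and drop the subscript. Let $I=[y-\frac12,y+\frac12]\cap[-w,w]$.

The interval $I$ is at distance at least $w-r-\frac32\ge1/\gamma$ from the singular end. By (1), $|f|\le6\gamma$ on $I$. Equation (8) reads $f'=-f\nu'/\nu-(b+f^2)/2$, so $|(f^2)'|\le8\gamma(a+f^2)$. Write $\mathcal E$ for any quantity that is $O(\gamma)(a+f(y)^2)$. Throughout $I$,

$$f^2=f(y)^2+\mathcal E,\qquad b=b(y)+\mathcal E,\qquad \nu=(1+O(\gamma))\,\nu(y).$$

Extend $\nu$ and $\nu f$ by zero outside $[-w,w]$. If $|y|=w$, the bound on the error forces the decision for which $f(y)=0$. So in every case (8) gives

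$$\mathbb E[\sigma f(x)\mid y,o]=\frac{(\nu f)(y-\frac12)-(\nu f)(y+\frac12)}{\nu(y-\frac12)+\nu(y+\frac12)}=\frac{\frac12\int_I\nu\,(b+f^2)}{\nu(y-\frac12)+\nu(y+\frac12)}=\frac{b(y)+f(y)^2}{4}+\mathcal E.$$

The last step uses that the denominator is $(2+O(\gamma))\,|I|\,\nu(y)$, including when $|y|=w$. The square of this mean is $\mathcal E$, because $a+f^2=O(\gamma^2)$. The conditional variance is therefore $f(y)^2+\mathcal E$.

**The test.** Fix $\eta\in(0,\mu_0^2)$ and put $\mu_1=\sqrt{\mu_0^2-\eta}$. With an independent standard normal $G$, define

$$Z=\sqrt\eta\,G+\sum_{v\in\mathcal V(o)}\sigma_vf_v(x_v),\qquad R=\eta+\sum_{v\in\mathcal V(o)}f_v(x_v)^2,\qquad S=\sum_{v\in\mathcal V(o)}f_v(y_v)^2.$$

Condition on $(y,o)$ with $e(y,o)\le r+1$ and $\sum b_v(y_v)\ge\mu_0^2$. Sum the estimates above and use $\sum a_v=O(1)$. Uniformly in $(y,o)$, the mean of $Z$ is at least $(1-o(1))(\mu_0^2+S)/4$. Its variance and $R$ both equal $(1+o(1))(S+\eta)$. Whatever the value of $S$,

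$$\frac{\mu_0^2+S}{4\sqrt{S+\eta}}=\frac{\mu_1^2+(S+\eta)}{4\sqrt{S+\eta}}\ge\frac{\mu_1}2.$$

The non-Gaussian summands of $Z$ are independent and $O(\gamma)$. With $\tau=\varepsilon/\mu_1$, the Berry–Esseen theorem gives

$$\mathbb P(Z>\tau\sqrt R\mid y,o)\ge\Phi(\mu_1/2-\tau)-o(1),\qquad \mathbb P(Z<-\tau\sqrt R\mid y,o)\le\Phi(-\mu_1/2-\tau)+o(1).$$

For fixed $(x,\sigma,G)$, apply privacy to the neighbouring inputs $x\pm\sigma/2$ and the set of transcripts

$$\{o:\ e(x,o)\le r+\tfrac12,\ Z>\tau\sqrt R\}.$$

Average over $(x,\sigma,G)$, and replace $(\sigma,G)$ by $(-\sigma,-G)$ in the term for $x-\sigma/2$. Since $|e(x,o)-e(y,o)|\le\frac12$, we obtain

$$\mathbb P(e(y,o)\le r)\,\Phi(\mu_1/2-\tau)\le e^\varepsilon\,\mathbb P(e(y,o)\le r+1)\,\Phi(-\mu_1/2-\tau)+\delta+o(1).$$

By (7) and the accuracy assumption, $(1-\beta)\delta_{\mu_1}\le\delta$. Thus $\mu_1\le\mu$. Let $\eta\to0$. ∎

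## D PROOF OF LEMMA 4.5

Records lie in $\{0,1\}^d$. Let $\rho$ be the maximum-norm distance between the vectors of column sums. It has sensitivity 1.

Describe a dataset by its histogram, and let $\mathbf 1_u$ be the histogram of the single record $u$. Let $\mathcal L$ be the lattice of integer histograms whose total and column sums are all zero. Fix a basis of $\mathcal L$. Let $\xi$ be a combination of the basis vectors with independent coefficients uniform on $\{1,\ldots,M\}$. Let $Y^*(y)$ list, in uniformly random order, the records of the histogram

$$n_0\sum_u\mathbf 1_u+\sum_{j=1}^dy_j(\mathbf 1_{e_j}-\mathbf 1_0)+\xi.$$

Take $n_0\ge4w$ large enough that all entries are positive. The dataset size is $N=2^dn_0$, and the column sums are $N/2+y_j$.

Let $Y_j$ have all column sums equal to $N/2$, except the $j$-th, which is $N/2+2w$. Then $\rho(Y^*(y),Y_j)=2w-y_j$. Taking $\epsilon_{abc}=2w$ proves the first claim.

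If $\|y-\tilde y\|_\infty\le1$, write $\tilde y-y=\tilde u-u$ with $u,\tilde u\in\{0,1\}^d$. Replace a random copy of $u$ in $Y^*(y)$ by $\tilde u$. The order remains uniformly random. The new histogram has the law of that of $Y^*(\tilde y)$, translated by a fixed element of $\mathcal L$. Only finitely many such translations occur. For large $M$, each changes the law by at most $\zeta$ in total variation. ∎

## E PROOF OF LEMMA 4.6

Put $p=c/T$. By homogeneity of $W$,

$$C_{\rm ad}(p)^2=\min\{(1-p)a_0+pa_1:\ a_0\le a_1,\ W(a_0,a_1)=1\}.\tag{9}$$

Let $M(u_0,u_1)$ be the unique $u>\max(u_0,u_1)$ with $W(u-u_0,u-u_1)=1$. The map $M$ is nondecreasing in both arguments and commutes with adding a constant to both. With $n$ proposals and $i$ acceptances remaining, define

$$U(n,i)=M\big(U(n-1,i),\,U(n-1,i-1)\big),\qquad U(0,i)=U(n,0)=0.$$

Assign the prices

$$a_0=U(n,i)-U(n-1,i),\qquad a_1=U(n,i)-U(n-1,i-1).$$

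They telescope to $U=U(T,c)$ along every complete run.

We claim that $0\le U(n,i)-U(n,i-1)\le U(n,1)$. This is immediate for $i=1$. For $i\ge2$, it follows by induction on $n$, since both arguments of $M$ increase by between 0 and $U(n-1,1)\le U(n,1)$. Hence $a_0\le a_1$. It follows that $a_0\le\pi^2/4$ and $a_1\le\pi^2/4+U(T,1)$.

For any fixed pair $(a_0,a_1)$ feasible in (9), the function $a_0n+(a_1-a_0)i$ satisfies the same recursion and is nonnegative on the boundary. It therefore dominates $U(n,i)$. In particular, $U(T,1)\le T\,C_{\rm ad}(1/T)^2=O(\log^22T)$.

Finally, let the decisions be independent Bernoulli$(p)$ variables. By (9), each step has conditional expected price at least $C_{\rm ad}(p)^2$. With $X\sim\mathrm{Bin}(T,p)$, Wald's identity shows that the expected length of the run is

$$p^{-1}\,\mathbb E\min(X,c)=p^{-1}\big(c-\tfrac12\mathbb E|X-c|\big)\ge T\Big(1-\frac1{2\sqrt c}\Big).$$

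The total price is always $U$, so the lower bound follows. ∎

## F PROOF OF LEMMA 4.7

Write $\chi=\sqrt{1/g-\kappa^2}$. The objective defining $F$ is strictly concave in $\kappa$, with derivative $\frac\pi2\sqrt\lambda-\int_0^{\pi/2}\kappa\chi^{-1}d\phi$. This is positive at zero. It tends to $-\infty$ at the other endpoint, where $\chi^2$ has a double zero at $\phi=\pi/2$. The maximizer $\kappa$ is therefore interior and smooth in $\lambda$, and

$$\int_0^{\pi/2}\kappa\chi^{-1}d\phi=\frac\pi2\sqrt\lambda.\tag{10}$$

Starting from $\phi_1(-F)=\phi_2(-F)=0$, solve

$$\phi_2'=\tfrac12g\chi,\qquad \phi_1'=\frac{\kappa g}{2\sqrt\lambda},$$

where $g$ and $\chi$ are evaluated at $\phi_2$. By (10), $\phi_2$ reaches $\pi/2$ after time

$$2\int_0^{\pi/2}\frac{d\phi}{g\chi}=2\int_0^{\pi/2}\Big(\chi+\frac{\kappa^2}\chi\Big)d\phi=2F.$$

Also by (10), $\phi_1(F)=\lambda^{-1/2}\int_0^{\pi/2}\kappa\chi^{-1}d\phi=\pi/2$.

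We have $\lambda j_1+j_2=g^2(\kappa^2+\chi^2)=g$, which is (4). The ratio $\phi_1'/g$ is constant, and

$$(\phi_2'/g)'=\tfrac12\,\frac{d}{du}\chi(\phi_2(u))=-\frac{\sin2\phi_2}{8pg}.$$

These are the two cases of (2).

Differentiate $F$ at the interior maximizer and substitute $du=2\,d\phi/(g\chi)$. Using $\int_{-F}^Fj_1g^{-1}du=\pi\kappa/\sqrt\lambda$, we get

$$F'(\lambda)=\frac{\pi\kappa}{4\sqrt\lambda}-\frac12\int_0^{\pi/2}\frac{d\phi}{g^2\chi}=\frac14\int_{-F}^F\frac{j_1-1}g\,du.$$

Taking $\kappa=0$ shows that $F(\lambda)\to\infty$ as $\lambda\to0$. So for $\zeta>0$, the function $F(\lambda)+\zeta\log(1+\lambda)$ has a minimizer, at which $F'=-\zeta/(1+\lambda)$. Since $\int_{-F}^Fg^{-1}du\ge2F/(\lambda+1/p)$, this choice gives

$$0\le\mathbb E_\nu(1-j_1)\le\frac{2\zeta}{p\,C_{\rm iid}(p)}.$$

Take $\zeta$ small and apply (4) to obtain (5). ∎

## G PROOF OF THEOREM 4.1

It suffices to consider sequences with $c\to\infty$ and $c/T\to p\in[0,1]$.

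**Upper bound for adaptive proposals.** Fix $\mu_0<\mu_1<\mu$. By (9) and homogeneity, there are prices $a_0\le a_1$ with

$$(T-c)a_0+ca_1=\mu_0^2,\qquad W(a_0,a_1)=\sqrt T\,C_{\rm ad}(c/T)/\mu_0.$$

Run Algorithm 1 with the curve (3). Since $a_1\le\mu_0^2/c$, we have $\gamma\to0$. Conditioning on its coins, we may take the modeler to be deterministic.

The martingale $\sum(q_t-s_t)$ has variance at most $\mathbb E\sum q_t=\mathbb E\sum s_t\le c$. Therefore

$$J\le Ta_0+(a_1-a_0)\sum q_t\le\mu_0^2+O_P(c^{-1/2}).$$

By Lemma 4.3, the algorithm is $(\varepsilon,\delta_{\mu_1}+o(1))$-DP. Now, with probability $\beta$, ignore the data and reject everything instead. This multiplies the second privacy parameter by $1-\beta$, so it is eventually below $\delta$. The margin is $(1+o(1))W(a_0,a_1)$. Let $\mu_0\uparrow\mu$.

**Lower bound for adaptive proposals.** Fix $\mu_0>\mu$. Take the prices of Lemma 4.6, set $w=\lfloor\sqrt U/\mu_0\rfloor$, and divide all prices by $w^2$. Every price curve now has half-width $w$. Every run has total price $U/w^2$, which lies in $[\mu_0^2,\mu_0^2+o(1)]$. The largest price is

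$$O\Big(\frac{\log^22T}{c\log^2(2T/c)}\Big)=O\Big(\frac{\log^22c}{c}\Big)\to0.$$

By Section 4.3, these curves form a certificate on the set $\mathcal V$ of histories.

Use Lemma 4.5 with $d=|\mathcal V|$ and $\zeta=1/T$, and let the modeler propose $Y_v$ at history $v$. Running a private algorithm on $Y^*(y)$ gives an $(\varepsilon,\delta+1/T)$-DP map from $y$ to transcripts, with the same margin. Since $\mu_0>\mu$, Lemma 4.4 rules out margin $(1-\eta)w$ along any subsequence, for every fixed $\eta>0$. Finally, $w\ge(1-o(1))\sqrt T\,C_{\rm ad}(c/T)/\mu_0$. Let $\eta\to0$ and $\mu_0\downarrow\mu$.

**Upper bound for independent proposals.** If $p=0$, use the adaptive algorithm and Proposition 4.2(3).

Suppose $p>0$. Fix $\lambda$, fix $\mu_0<\mu_1<\mu$, and choose $\eta>0$ with $\mu_0^2(1+3\eta)=\mu_1^2$. Put $h=\mu_0/\sqrt T$. The curves $x\mapsto\phi_i(hx)$ from Lemma 4.7 have half-width $F(\lambda)/h$. They are $\gamma$-regular for a common $\gamma=O(T^{-1/2})$, so they share the map $\omega$. Define

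$$\psi(x)=j_1(h\omega(x))-1,\qquad H_1=\frac1T\sum_{t\le T}\psi(x_t),\qquad H_2=\max_{0\le n\le T}\Big(-\frac\lambda T\sum_{t\le n}\psi(x_t)\Big).$$

Add independent Laplace noise of scale $T^{-1/4}$ to $H_1$ and $H_2$. Run Algorithm 1 with the first curve $i$ whose noisy $H_i$ is at most $\eta$. If there is none, reject everything.

*Accuracy.* The variables $\psi(x_t)$ are i.i.d. and uniformly bounded. If their mean is nonpositive, then $H_1\le o_P(1)$. Otherwise $H_2=o_P(1)$, by Kolmogorov's maximal inequality. So a curve is chosen with probability $1-o(1)$, uniformly over instances and datasets.

*Privacy.* Fix any list. The statistics $H_i$ have sensitivity $O(T^{-1/2})$, so the laws of the choice on neighbouring datasets are $o(1)$ apart in total variation. Except with probability $o(1)$, a chosen curve has $H_i\le2\eta$.

For curve 1, $J\le\mu_0^2(1+H_1)$. For curve 2, identity (4) and the martingale bound above give

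$$J\le\mu_0^2\Big(\frac1{pT}\sum_tq_t+H_2\Big)\le\mu_0^2(1+H_2)+o_P(1).$$

By Lemma 4.3, the algorithm is $(\varepsilon,\delta_{\mu_1}+o(1))$-DP.

Choose $\beta'<\beta$ with $(1-\beta')\delta_{\mu_1}<\delta$, and ignore the data with probability $\beta'$. The resulting algorithm is eventually $(\varepsilon,\delta)$-DP, with margin $(1+o(1))F(\lambda)\sqrt T/\mu_0$. Optimize over $\lambda$, let $\mu_0\uparrow\mu$, and use the continuity of $C_{\rm iid}$.

**Lower bound for independent proposals.** We use $\mathcal V=\{1,\ldots,T\}$ and a common $\nu$, so the hard slacks $y_t$ are i.i.d.

To realize them, apply Lemma 4.5 with $d=T^3$ and $\zeta=1/T$. Let the prior be uniform on $\{1,\ldots,d\}$, and let the simulator return $Y_j$ on parameter $j$. Given $y_1,\ldots,y_T$, place them at uniformly random distinct indices. Fill the other coordinates with independent draws from the hard slack law. Run the algorithm on the resulting dataset and the list of chosen indices.

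This map is $(\varepsilon,\delta+1/T)$-DP. On the hard input, the list is independent of the dataset and within total variation $1/T$ of an i.i.d. list. The failure probability is thus at most $\beta+1/T$. It remains to give certificates. Fix $\mu_0>\mu$.

*Case $p=0$.* Use the constant prices $a_0=\mu_0^2/T$ and $a_1=\mu_0^2/c$, increased by a common factor $1+o(1)$ so that $w=W(a_0,a_1)$ is an integer. Every run has $T$ steps or $c$ acceptances. Its total price is therefore between $\mu_0^2$ and $3\mu_0^2$. Lemma 4.4 rules out margins below any fixed fraction of

$$w\sim\frac{\sqrt c\,\log(T/c)}{2\mu_0}.$$

As $\mu_0\downarrow\mu$, this matches Proposition 4.2(3).

*Case $p>0$.* Choose $\eta>0$ with $\mu_0^2(1-2\eta)>\mu^2$, and choose $\lambda$ satisfying (5). Put

$$w=\lfloor F(\lambda)\sqrt T/\mu_0\rfloor,\qquad h=F(\lambda)/w,$$

so that $Th^2\to\mu_0^2$. Use the weight $\nu(hx)$. To a transcript with $c$ acceptances, attach the curve $\phi_2(hx)$ with $D=h^2/p$. To every other transcript, attach $\phi_1(hx)$ with $D=0$. The underlying functions are fixed and smooth, so this is a certificate with $\gamma=O(T^{-1/2})$ and $a_v=O(1/T)$.

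A transcript with $c$ acceptances and length $n$ has

$$\sum_tb_t(y_t)=h^2\Big(\frac cp+\sum_{t\le n}(j_2-p^{-1}\sin^2\phi_2)(hy_t)\Big).$$

Every other transcript has length $T$, and $\sum_tb_t(y_t)=h^2\sum_{t\le T}j_1(hy_t)$.

The law of $hy_t$ converges to $\nu$. By (5) and Kolmogorov's maximal inequality, with probability tending to one these sums are at least $\mu_0^2(1-2\eta)$ for all transcripts simultaneously. Since this exceeds $\mu^2$, Lemma 4.4 rules out margins below any fixed fraction of $w$. Finally, $w\ge(1-o(1))\,C_{\rm iid}(p)\sqrt T/\mu_0$. Let $\mu_0\downarrow\mu$ and use the continuity of $C_{\rm iid}$. ∎
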